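\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage{algorithm,algorithmic}
\usepackage[hidelinks]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{defn}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{rmk}{Remark}
\newcommand{\s}[1]{\mathsf{#1}}
\newcommand{\fl}[1]{\mathbf{#1}}
\newcommand{\ca}[1]{\mathcal{#1}}
\newcommand{\bb}[1]{\mathbb{#1}}

\title{Blocked Collaborative Bandits without Matrix Completion:\\ A Short Proof of the Regret Bound for Every Budget}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit \emph{blocked} collaborative bandits: $\s{M}$ users from $\s{C}=O(1)$ hidden clusters each receive one of $\s{N}$ items in each of $\s{T}$ rounds, and no user may receive an item more than $\s{B}$ times. Pal, Suggala, Shanmugam and Jain \cite{blocked} showed that per-user regret $\widetilde O(\sqrt{\s{T}\max(1,\s{N}/\s{M})})$ is efficiently achievable when $\s{B}=\Theta(\log\s{T})$, using a phased algorithm built on entry-wise matrix completion. We give a short, elementary proof of this guarantee by means of a simpler algorithm, \texttt{CT-UCB} (Cluster, Then UCB). Under a subset of their assumptions, its regret is $\widetilde O(1+\sqrt{\s{TN}/\s{M}})$ for every $\s{B}\ge1$, including the case $\s{B}=1$ that they left open. The proof rests on two observations. The assumptions force the clusters to be far apart, so logarithmically many rounds reveal them. Within a cluster, an index that counts pending recommendations handles both blocking and simultaneous play through one telescoping inequality.
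\end{abstract}

\section{Introduction}

A service that recommends films or books cannot learn a person's opinion of a title by offering it again and again. It has only a few chances per title, so most of what it knows must come from other people with similar taste. Bresler, Chen and Shah \cite{bresler} modelled this with users who fall into a few hidden clusters and never receive an item twice. Their objective was the number of likeable items recommended. Ariu et al.\ \cite{ariu} studied regret under the same constraint, for identical users or for clustered users with clustered items.

Pal, Suggala, Shanmugam and Jain \cite{blocked} treated clustered users without any item clusters, allowing each user to receive each item up to $\s{B}=\Theta(\log\s{T})$ times. Their main theorem gives per-user regret $\widetilde O(\sqrt{\s{T}\max(1,\s{N}/\s{M})})$ for $\s{M}$ users, $\s{N}$ items and $\s{T}$ rounds.\footnote{Throughout, $\widetilde O(\cdot)$ suppresses powers of $\log(2\s{MNT})$.} Their algorithm, \texttt{B-LATTICE}, repeatedly completes a sub-matrix of rewards, refines a partition of the users, and commits to items that it has certified as good. The analysis imports an entry-wise guarantee for nuclear norm minimization \cite{chen,jain} and continues through seventeen lemmas, ending with a swapping argument for blocked items. We know of no simpler proof in the literature.

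\begin{table}[t]
\centering\small
\begin{tabular}{c||c|c|c}
\hline
Paper & Budget & Structural assumptions & Per-user regret\\
\hline\hline
Pal et al.\ \cite{blocked} & $\s{B}=\Theta(\log\s{T})$ &
\begin{tabular}{c}condition number, incoherence,\\ subset strong convexity, balanced clusters\end{tabular} &
$\widetilde O(\sqrt{\s{T}}+\sqrt{\s{TN}/\s{M}})$\\
\hline
\textbf{This Work} & any $\s{B}\ge1$ & condition number, incoherence & $\widetilde O(1+\sqrt{\s{TN}/\s{M}})$\\
\hline
\end{tabular}
\caption{\small Both rows treat the number of clusters, the noise level and the reward scale as positive constants.}
\label{table}
\end{table}

\textbf{This Work.} We prove the same guarantee, in the same model and under weaker hypotheses, with a different polynomial-time algorithm (Theorem~\ref{thm:main} and Table~\ref{table}). The complete proof is Appendix~\ref{app:proof}. It has five short lemmas and uses only textbook tail bounds. Since it works for every budget, it also answers the question about $\s{B}=1$ raised in \cite[Remark 4]{blocked}.

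Two further appendices are not needed for the theorem. Appendix~\ref{app:lattice} shortens the regret analysis of \texttt{B-LATTICE} itself, conditional on the success of its completion subroutine. Appendix~\ref{app:small} shows that the rate of \cite{blocked} persists if the reward scale is allowed to vanish.

\noindent\textbf{Techniques.} First, incoherence and a bounded condition number imply that any two clusters differ by a constant in mean square. The users can therefore be clustered once, at the start, by comparing their rewards on a few common items. Second, a user's regret is at most the sum over rounds of the gap to her best \emph{unblocked} item. This removes the need to certify items or to reorder recommendations.

What remains is that the users of a cluster act simultaneously. Ordinary UCB could send all of them to the same poorly known item, and then to another one in the next round. We add a second confidence width, which shrinks as soon as an item is \emph{assigned}. A user's next item is also available to her now, so the index has already compared it with her present item. This comparison bounds the next round's uncertainty by the present widths and a difference of mean rewards, and the differences telescope.

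\noindent\textbf{Other Related Work:}

\noindent\textit{Clustering from common items.} Comparing users on a shared random list of items is the ``joint exploration'' of \cite{bresler}, where separation is assumed directly. Clustering before acting optimistically appears in \cite{ariu}. Recovering a separated mixture from pairwise distances is classical \cite{arora}.

\noindent\textit{Sleeping and parallel bandits.} Running UCB \cite{auer} on the available arms, against the best available arm, is the approach of \cite{kleinberg}. The link between blocking and sleeping arms is noted in \cite{bresler}. Letting pending pulls shrink a confidence width is an idea from batch optimization \cite{desautels} and parallel tree search \cite{liu}. We are not aware of an earlier use of the two-width telescoping argument in Lemma~\ref{lem:telescope}.

\noindent\textit{Latent clusters without a budget.} The structural assumptions of \cite{blocked} come from \cite{lattice}. Later work \cite{lee,lu} dispenses with them in the unblocked problem, but it samples a single user--item pair many times, which a small budget forbids.

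\section{Problem Setting and Background}

\noindent\textbf{Notation.} Let $[n]=\{1,\dots,n\}$. For a matrix $\fl{A}$, we write $\fl{A}_i$ for row $i$, $\|\fl{A}\|_\infty$ for the largest absolute entry, and $\|\fl{A}\|_{2,\infty}$ for the largest row norm. Unmarked norms are Euclidean for vectors and spectral for matrices.

\textbf{Problem Setting.} The users are partitioned into $\s{C}$ unknown nonempty clusters. The unknown mean reward matrix $\fl{P}\in\bb{R}^{\s{M}\times\s{N}}$ has equal rows within each cluster. In round $t\in[\s{T}]$ the algorithm chooses an item $\rho_u(t)$ for every user $u$, and only then observes the rewards
\[
\fl{R}^{(t)}_u=\fl{P}_{u\rho_u(t)}+\fl{E}^{(t)}_u .
\]
The noise variables are i.i.d., independent of the algorithm's randomness, and centered with variance proxy $\sigma^2$, meaning that $\bb{E}\exp(\lambda\fl{E}^{(t)}_u)\le\exp(\lambda^2\sigma^2/2)$ for all real $\lambda$. An item becomes \emph{blocked} for a user once she has received it $\s{B}$ times. As in \cite{blocked}, $k=\s{T}/\s{B}$ is an integer and $k\le\s{N}$. We abbreviate
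\[
b=\|\fl{P}\|_\infty,\qquad L=\log(2\s{MNT}).
\]

\begin{defn}
The \emph{golden} items of user $u$ are her $k$ best items, with ties broken in a fixed way. Her realized regret, and the regret of the algorithm, are
\[
r_u=\s{B}\sum_{j\text{ golden for }u}\fl{P}_{uj}-\sum_{t\in[\s{T}]}\fl{P}_{u\rho_u(t)},
\qquad
\s{Reg}(\s{T})=\frac1{\s{M}}\sum_{u\in[\s{M}]}\bb{E}\,r_u .
\]
\end{defn}

It helps to think of each user as holding $\s{B}$ \emph{tickets} for every item and spending one ticket per round.

\subsection{Concentration Inequalities}

We use three standard facts.
\begin{enumerate}[label=(F\arabic*)]
\item \emph{Sub-Gaussian tail.} If $\xi$ has independent centered coordinates with variance proxy $\sigma^2$, then $\Pr(|\langle a,\xi\rangle|>\sigma\|a\|\sqrt{2z})\le2e^{-z}$ for every fixed vector $a$ and $z>0$.
\item \emph{Hoeffding's inequality} \cite[Section 6]{hoeffding}. Draw $s$ entries uniformly without replacement from a finite list of numbers in $[0,K^2]$. Their average differs from that of the list by more than $\eta$ with probability at most $2\exp(-2s\eta^2/K^4)$.
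\item \emph{Bernstein's inequality for squares} \cite[Sections 2.7--2.8]{vershynin}. Let $Z_t=d_t+\xi_t$ for $t\in[s]$, where the $d_t\in[-K,K]$ are fixed and the $\xi_t$ are independent and centered with variance proxy $K^2$. For an absolute constant $c>0$ and all $0<\eta\le K^2$,
\[
\Pr\Big(\Big|\frac1s\sum_{t}(Z_t^2-\bb{E}Z_t^2)\Big|>\eta\Big)\le2\exp(-cs\eta^2/K^4).
\]
\end{enumerate}

\section{Main Results}

Collect the reward vectors of the clusters as the rows of $\fl{X}\in\bb{R}^{\s{C}\times\s{N}}$.

\begin{assumption}\label{as:matrix}
$\fl{X}$ has rank $\s{C}$. Its thin SVD $\fl{X}=\fl{U}\boldsymbol{\Sigma}\fl{V}^{\top}$, with singular values $\lambda_1\ge\dots\ge\lambda_{\s{C}}$, satisfies $\lambda_1/\lambda_{\s{C}}\le\kappa$ and $\|\fl{V}\|_{2,\infty}\le\sqrt{\mu\s{C}/\s{N}}$.
\end{assumption}

\begin{assumption}\label{as:const}
The quantities $\kappa,\mu,\sigma,b,\s{C}$ are positive constants.
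\end{assumption}

Both are contained in Assumptions 1 and 2 of \cite{blocked}. That paper also requires subset strong convexity and a bounded ratio $\tau$ between the largest and smallest cluster sizes, and we need neither. As there, the algorithm knows the parameters. With $c_0$ a sufficiently large absolute constant, set
\begin{equation}\label{eq:param}
\delta=\frac b\kappa\sqrt{\frac2{\mu\s{C}}},\qquad
s=\min\Big\{\s{T},\Big\lceil c_0\Big(\frac{b+\sigma}{\delta}\Big)^4L\Big\rceil\Big\},\qquad
\beta=b+3\sigma\sqrt L,\qquad
w(n)=\frac{\beta}{\sqrt{n+1}} .
\end{equation}

\begin{thm}\label{thm:main}
Under Assumption~\ref{as:matrix}, for every budget $\s{B}\ge1$, \texttt{CT-UCB} (Alg.~\ref{alg}) respects the blocking constraint and satisfies
\[
\s{Reg}(\s{T})\le2bs+14\beta+18\beta\sqrt{\frac{\s{CTN}}{\s{M}}}.
\]
If Assumption~\ref{as:const} also holds, then
\[
\s{Reg}(\s{T})=O\Big(L+\sqrt{\frac{L\,\s{TN}}{\s{M}}}\Big)=\widetilde O\Big(\sqrt{\s{T}\max\Big(1,\frac{\s{N}}{\s{M}}\Big)}\Big).
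\]
\end{thm}

Taking $\s{B}=\Theta(\log\s{T})$ gives the guarantee of \cite[Theorem 1]{blocked} on every instance that theorem covers.

\begin{rmk}
Assumption~\ref{as:matrix} serves only to show that distinct rows of $\fl{P}$ are at distance at least $\delta\sqrt{\s{N}}$. The first bound holds for any matrix with such a separation, for any known $\delta\in(0,2b]$. The value in \eqref{eq:param} lies in this range because necessarily $\kappa,\mu\ge1$.
\end{rmk}

\section{\texttt{CT-UCB} Algorithm}

\begin{algorithm}[ht]
\caption{\texttt{CT-UCB} (Cluster, Then UCB)}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $\s{M},\s{N},\s{T},\s{B},\s{C}$, and $s,w$ from \eqref{eq:param}.
\STATE Draw $s$ of the $\s{NB}$ tickets uniformly without replacement. In round $t\le s$, recommend the item on the $t$-th ticket to every user.
\STATE For all $u\ne v$, compute $D_{uv}=\frac1s\sum_{t\le s}(\fl{R}^{(t)}_u-\fl{R}^{(t)}_v)^2$.
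\STATE Start from singleton groups. While there are more than $\s{C}$ groups, find users $u,v$ in different groups with $D_{uv}$ smallest, and merge their groups.
\FOR{$t=s+1,\dots,\s{T}$}
\FOR{each group $\ca{G}$}
\STATE For each item $j$, let $n_j(t)$ and $\widehat x_j(t)$ be the number and the average of the rewards that $\ca{G}$ reported for $j$ in rounds $s+1,\dots,t-1$. An empty average is $0$. Set $q_j\leftarrow n_j(t)$.
\FOR{each user $u\in\ca{G}$ in turn}
\STATE Among the items $j$ unblocked for $u$, let $\rho_u(t)$ maximize $\widehat x_j(t)+w(n_j(t))+3w(q_j)$.
\STATE Increase $q_{\rho_u(t)}$ by one.
\ENDFOR
\ENDFOR
\STATE Make all recommendations of round $t$ and observe the rewards.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\noindent\textbf{User Clustering (lines 1--3).} All users rate the same $s$ items, and single linkage groups them. The groups never change afterwards. Drawing tickets keeps these rounds within the budget.

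\noindent\textbf{Recommendation (lines 4--13).} Each group keeps its own statistics. The count $n_j(t)$ includes only rewards already observed. The count $q_j$ also includes assignments made earlier in the current round, so it steers later users towards other uncertain items. An unblocked item always exists because $\s{T}\le\s{NB}$.

\noindent\textbf{Running Time:} Clustering takes $O(\s{M}^2(s+\log\s{M}))$ operations, and the remaining rounds take $O(\s{MNT})$ in total.

\noindent\textbf{Proof Sketch of Theorem~\ref{thm:main}.} The clusters are separated (Lemma~\ref{lem:sep}), so line 3 finds them (Lemma~\ref{lem:cluster}), and the pooled averages are then accurate (Lemma~\ref{lem:conf}). Regret is at most the total gap to the best unblocked item (Lemma~\ref{lem:gap}). Telescoping bounds this total in terms of the widths $w(q_j)$, which add up as if the users were served one at a time (Lemma~\ref{lem:telescope}).

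\section{Conclusion and Future Work}

Under the assumptions of \cite{blocked}, the problem splits into a short clustering step and a single-cluster bandit, and the size of the budget does not affect the bound. It would be interesting to determine the best regret for small $\s{B}$ when clusters may agree on almost all items, a case that Assumption~\ref{as:matrix} excludes.

\newpage
\appendix

\noindent\textbf{Limitations:} Theorem 1 of \cite{blocked} is phrased for \texttt{B-LATTICE}, whereas our unconditional guarantee is for \texttt{CT-UCB}. We do not reprove the accuracy of the nuclear norm estimator inside \texttt{B-LATTICE}. It is a hypothesis of Proposition~\ref{prop:lattice} and is used nowhere else.

\section{Detailed Proof of Theorem~\ref{thm:main}}\label{app:proof}

Always $r_u\le2b\s{T}$, so the theorem holds if $s=\s{T}$. Assume from now on that $s<\s{T}$.

\subsection{Main Analysis}

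\begin{lemma}\label{lem:sep}
If $u$ and $v$ lie in different clusters, then $\|\fl{P}_u-\fl{P}_v\|^2\ge\delta^2\s{N}$.
\end{lemma}

\begin{proof}
The rows of $\fl{U}$ are unit vectors, so $b\le\lambda_1\|\fl{V}\|_{2,\infty}\le\kappa\lambda_{\s{C}}\sqrt{\mu\s{C}/\s{N}}$. For distinct standard basis vectors $\fl{e},\fl{e}'\in\bb{R}^{\s{C}}$, it follows that $\|(\fl{e}-\fl{e}')^\top\fl{X}\|^2\ge2\lambda_{\s{C}}^2\ge\delta^2\s{N}$.
\end{proof}

\begin{lemma}\label{lem:cluster}
With probability at least $1-1/\s{T}$, the groups formed in line 3 are the clusters.
\end{lemma}

\begin{proof}
Fix $u\ne v$ and put $K=2(b+\sigma)$ and $\eta=\delta^2/5$. In round $t\le s$ both users receive the same item, so $\fl{R}^{(t)}_u-\fl{R}^{(t)}_v=d_t+\xi_t$, where $d_t$ is the difference of their means and $\xi_t=\fl{E}^{(t)}_u-\fl{E}^{(t)}_v$. The variable $\xi_t$ has variance proxy $2\sigma^2\le K^2$. Its variance $\nu$ is the same for all pairs and rounds, because the noise is i.i.d. By (F2), and by (F3) conditionally on the tickets,
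\[
\Big|\frac1s\sum_{t\le s}d_t^2-\frac{\|\fl{P}_u-\fl{P}_v\|^2}{\s{N}}\Big|\le\eta
\qquad\text{and}\qquad
\Big|D_{uv}-\nu-\frac1s\sum_{t\le s}d_t^2\Big|\le\eta ,
\]
where each inequality fails with probability at most $2e^{-2L}$ if $c_0$ is large enough. Thus both hold for all pairs except with probability $2\s{M}^2e^{-2L}\le1/\s{T}$.

On this event, $D_{uv}\le\nu+2\eta$ within a cluster, and $D_{uv}\ge\nu+3\eta$ across clusters by Lemma~\ref{lem:sep}. Suppose that each current group lies inside a cluster, as it does initially. If there are more than $\s{C}$ groups, two of them lie in the same cluster, so the next merge is also inside a cluster. The $\s{C}$ final groups are therefore the clusters.
\end{proof}

Let $\ca{E}$ be the event that the groups are the clusters and that, in every cluster, the common reward vector $x$ satisfies
\begin{equation}\label{eq:conf}
|\widehat x_j(t)-x_j|\le w(n_j(t))\qquad\text{for all }j\in[\s{N}]\text{ and }s<t\le\s{T}.
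\end{equation}

\begin{lemma}\label{lem:conf}
$\Pr(\ca{E})\ge1-2/\s{T}$.
\end{lemma}

\begin{proof}
Condition on an outcome of the first $s$ rounds for which the groups are correct. Reveal the later noise variables one at a time, ordered by round and then by user. The item to which a variable is attached is decided before the variable is revealed. Hence the variables attached to a given cluster $\ca{G}$ and item $j$, padded with independent copies, are again i.i.d. By (F1), the average of the first $n\ge1$ of them has absolute value at most $2\sigma\sqrt{L/n}\le w(n)$, except with probability $2e^{-2L}$. There are $\s{MNT}$ triples $(\ca{G},j,n)$ with $1\le n\le|\ca{G}|\s{T}$, and $2\s{MNT}e^{-2L}\le1/\s{T}$. When $n_j(t)=0$, \eqref{eq:conf} holds because $w(0)\ge b$. Adding the failure probability from Lemma~\ref{lem:cluster} finishes the proof.
\end{proof}

\subsection{Analyzing the regret guarantee}

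Define the \emph{gap} of user $u$ in round $t$ by
\[
g_u(t)=\max\{\fl{P}_{uj}: j\text{ is unblocked for }u\text{ at the start of round }t\}-\fl{P}_{u\rho_u(t)}\in[0,2b].
\]

\begin{lemma}\label{lem:gap}
Under any policy that respects the budget, $r_u$ is at most the sum of $g_u(t)$ over the rounds in which $u$ receives a non-golden item. In particular, $r_u\le\sum_t g_u(t)$.
\end{lemma}

\begin{proof}
The user has $\s{T}$ golden tickets and spends $\s{T}$ tickets. We can therefore pair the non-golden tickets that she spends with the golden tickets that she never spends, and $r_u$ is the sum of the reward differences over these pairs. An item with a ticket that is never spent is unblocked in every round. So the pair containing the ticket spent in round $t$ contributes at most $g_u(t)$.
\end{proof}

\begin{lemma}\label{lem:telescope}
On $\ca{E}$, we have $\displaystyle\frac1{\s{M}}\sum_{u}\sum_{t>s}g_u(t)\le10\beta+18\beta\sqrt{\s{CTN}/\s{M}}$.
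\end{lemma}

\begin{proof}
Fix a user $u$, and write $x=\fl{P}_u$ and $j_t=\rho_u(t)$. For $t>s$, let
\[
\alpha_t=w(n_{j_t}(t)),\qquad\gamma_t=w(q_{j_t})
\]
be the two widths of $j_t$ at the moment when it is chosen for $u$. At that moment every item has $q_j\le n_j(t+1)$, its count at the end of the round. Since $w$ is decreasing, \eqref{eq:conf} and line 8 give, for every item $j$ unblocked for $u$,
\begin{align}
x_j+3w(n_j(t+1))&\le\widehat x_j(t)+w(n_j(t))+3w(q_j)\notag\\
&\le\widehat x_{j_t}(t)+\alpha_t+3\gamma_t\;\le\;x_{j_t}+2\alpha_t+3\gamma_t.\label{eq:key}
\end{align}
We use this inequality twice. Taking $j$ to be the best unblocked item yields
\begin{equation}\label{eq:first}
g_u(t)\le2\alpha_t+3\gamma_t .
\end{equation}
For $t<\s{T}$ we may also take $j=j_{t+1}$, since an item unblocked in round $t+1$ was unblocked in round $t$. This yields
\[
3\alpha_{t+1}\le x_{j_t}-x_{j_{t+1}}+2\alpha_t+3\gamma_t .
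\]
Sum over $s<t<\s{T}$. The reward differences telescope to at most $2b\le2\beta$, and $\alpha_{s+1}\le\beta$. Therefore $\sum_{t>s}\alpha_t\le5\beta+3\sum_{t>s}\gamma_t$, and \eqref{eq:first} gives
\begin{equation}\label{eq:user}
\sum_{t>s}g_u(t)\le10\beta+9\sum_{t>s}\gamma_t .
\end{equation}

It remains to add up the $\gamma_t$ over all users. After round $s$, the $i$-th assignment of a given item within a given cluster has $\gamma_t=w(i-1)=\beta/\sqrt i$. A cluster--item pair with $n$ assignments thus contributes at most $2\beta\sqrt n$. There are $\s{CN}$ pairs and at most $\s{MT}$ assignments, so the total is at most $2\beta\sqrt{\s{CN}\cdot\s{MT}}$ by Cauchy--Schwarz. Averaging \eqref{eq:user} over $u$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:gap}, it suffices to bound the expected total gap, averaged over users. The first $s$ rounds contribute at most $2bs$. On $\ca{E}$, Lemma~\ref{lem:telescope} bounds the remaining rounds. By Lemma~\ref{lem:conf}, the complement of $\ca{E}$ contributes at most $2b\s{T}\cdot2/\s{T}\le4\beta$. Adding these proves the first bound. Under Assumption~\ref{as:const}, $s=O(L)$ and $\beta=O(\sqrt L)$, which gives the second.
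\end{proof}

\section{A Shorter Regret Analysis of \texttt{B-LATTICE}}\label{app:lattice}

We first recall what we use from Algorithms 1--3 of \cite{blocked}. The accuracies are $\Delta_\ell=2^{1-\ell}\epsilon_1/(88\s{C})$ for $\ell\ge2$, with $\epsilon_1=\Theta(1/\log\s{M})$. A group of users $\ca{G}$ has a set $\ca{N}$ of active items and a set $\ca{O}$ of exploited items. Initially $\ca{G}=[\s{M}]$, $\ca{N}=[\s{N}]$ and $\ca{O}=\emptyset$. Only active items are recommended. Phase $\ell$ has three steps, of which the first is skipped when $\ell=1$.
\begin{enumerate}[label=(\roman*)]
\item \emph{Exploit.} Repeat the following while some user's estimates on $\ca{N}$ have range (maximum minus minimum) at least $64\s{C}\Delta_\ell$. Select the active items whose estimate for some user is within $\Delta_\ell$ of her largest. Devote $\s{B}$ rounds to each, substituting another active item for users who have it blocked. Then move the selected items from $\ca{N}$ to $\ca{O}$.
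\item \emph{Explore.} Let $d_1$ and $d_2$ be the larger and smaller of $|\ca{G}|$ and $|\ca{N}|$. If $|\ca{N}|<\s{T}^{1/3}$ or $\Delta_{\ell+1}^2\le c'(\log d_1)/d_2$, with $c'$ a constant, recommend active items until the end. We call this the \emph{final stretch}. Otherwise explore for $m_\ell$ rounds and estimate $\fl{P}$ on $\ca{G}\times\ca{N}$.
\item \emph{Split and prune.} Join two users if their estimates agree on $\ca{N}$ to within $2\Delta_{\ell+1}$, and split $\ca{G}$ into connected components. A component keeps an item if, for one of its users, the item's estimate is at least her $(k-|\ca{O}|)$-th largest estimate on $\ca{N}$ minus $2\Delta_{\ell+1}$.\footnote{Line 7 of Algorithm 1 in \cite{blocked} prints the unknown true ranking here. We use the estimated ranking, as its Appendix D does.}
\end{enumerate}
Fix $A=\widetilde O(\max(1,\s{N}/\s{M}))$. Call a run \emph{successful} if every exploration has $m_\ell\le A/\Delta_{\ell+1}^2$ and every resulting estimate has entry-wise error at most $\Delta_{\ell+1}$. This is the event that \cite[Lemma 4]{blocked} obtains from matrix completion.

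\begin{prop}\label{prop:lattice}
Suppose that Assumptions~\ref{as:matrix} and~\ref{as:const} hold, $\tau=O(1)$, $\s{B}=O(\log\s{T})$, and the constant in $\epsilon_1$ is small enough that $4\Delta_2<\delta$. On every successful run of \texttt{B-LATTICE}, every user has $r_u=\widetilde O(\sqrt{\s{T}\max(1,\s{N}/\s{M})})$.
\end{prop}

\begin{proof}
By Lemma~\ref{lem:sep}, distinct rows differ by more than $4\Delta_2$ in some entry. So the first split produces the clusters, and later splits change nothing. Fix a user with reward vector $x$, and let $\theta$ be its $k$-th largest entry.

We show by induction that \emph{every item selected in step (i) has $x_j>\theta$, and no item with $x_j\ge\theta$ is pruned}. As long as this holds, the $(k-|\ca{O}|)$-th largest active entry of $x$ is $\theta$. An entry-wise error of $\Delta_\ell$ moves order statistics by at most $\Delta_\ell$. Hence the pruning in phase $\ell-1$ keeps all active items with $x_j\ge\theta$ and none with $x_j<\theta-4\Delta_\ell$. Whenever the test in step (i) of phase $\ell$ passes, $x$ has range at least $62\Delta_\ell$ on $\ca{N}$, so its maximum there is at least $\theta+58\Delta_\ell$. The selected items are within $3\Delta_\ell$ of this maximum, which completes the induction.

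After step (i) of phase $\ell\ge2$, the range of $x$ on $\ca{N}$ is at most $66\s{C}\Delta_\ell$. Since $\ca{N}$ only shrinks, the range is at most $H\Delta_{\ell+1}$ throughout every phase $\ell\ge1$, where $H=\max(264\s{C},2b/\Delta_3)=\widetilde O(1)$. Some golden item is always unblocked, and all items of $\ca{O}$ are blocked, so the best unblocked item is active. Thus $g_u(t)\le H\Delta_{\ell+1}$ in phase $\ell$.

Once $i$ rounds have been devoted to a selected item, the user has received it at least $i$ times. At all times, therefore, her golden recommendations are at least as many as the exploit rounds. Leaving aside the final stretch, she has at most $m_1+\dots+m_\ell\le2A/\Delta_{\ell+1}^2$ non-golden recommendations by the end of phase $\ell$. Their contribution in Lemma~\ref{lem:gap} is at most
\[
H\sum_{\ell\ge1}\min\{\s{T}\Delta_{\ell+1},\,2A/\Delta_{\ell+1}\}=O(H\sqrt{A\s{T}}).
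\]
The final stretch lasts at most $\min(\s{T},\s{B}|\ca{N}|)\le\sqrt{\s{TB}|\ca{N}|}$ rounds. It costs at most $2b\s{B}\s{T}^{1/3}$ if $|\ca{N}|<\s{T}^{1/3}$, and $\widetilde O(\sqrt{\s{T}|\ca{N}|/d_2})$ otherwise. Every cluster has at least $\s{M}/(\tau\s{C})$ users, so $|\ca{N}|/d_2\le\max(1,\tau\s{CN}/\s{M})$.
\end{proof}

\section{Blocked Bandits with a Vanishing Reward Scale}\label{app:small}

The length $s$ in \eqref{eq:param} grows as $b$ decreases. To remove the need for a lower bound on $b$, we project each user's rewards onto a subspace learned from the other users. This is a standard device in spectral clustering \cite{mcsherry,vempala,zhang}.

\begin{prop}
Suppose that Assumption~\ref{as:matrix} holds, $\s{B}=O(\log\s{T})$, and $\kappa,\mu,\sigma,b,\s{C},\tau$ are bounded above by constants. With a different choice of $s$ and $D_{uv}$, Alg.~\ref{alg} has regret $\widetilde O(\sqrt{\s{T}\max(1,\s{N}/\s{M})})$, uniformly in $b>0$.
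\end{prop}

\begin{proof}
We have $\delta=\Theta(b)$, and each cluster has at least $m=\s{M}/(\tau\s{C})$ users. Let $c_1$ be a large constant depending on the assumed upper bounds. If $m<2+c_1\sigma^2/\delta^2$, then $b=O(\s{M}^{-1/2})$. In that case every policy has regret at most $2b\s{T}=O(\sqrt{\s{TNB}/\s{M}})$, because $\s{T}\le\s{NB}$.

Otherwise take $s=\min\{\s{T},\lceil c_1(1+\sigma^2/\delta^2)L\rceil\}$. Then $2bs=O(L+\min(b\s{T},L/b))=O(L+\sqrt{L\s{T}})$. By Appendix~\ref{app:proof}, it suffices to recover the clusters with probability $1-O(1/\s{T})$ when $s<\s{T}$.

Write the $\s{M}\times s$ matrix of initial rewards as $\fl{Y}=\fl{Q}+\fl{E}$, means plus noise. Fix $u$, and let a prime denote deletion of row $u$. Let $\Pi$ project onto the top $\s{C}$ right singular vectors of $\fl{Y}'$, and put $z_u=\fl{Y}_u\Pi$. We use $D_{uv}=\|z_u-z_v\|$.

Since $\fl{Q}'$ has rank at most $\s{C}$, the optimality of the truncated SVD gives $\|\fl{Y}'(\fl{I}-\Pi)\|\le\|\fl{E}\|$. Hence $\|\fl{Q}'(\fl{I}-\Pi)\|\le2\|\fl{E}\|$. At least $m/2$ rows of $\fl{Q}'$ equal $\fl{Q}_u$, so
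\[
\|z_u-\fl{Q}_u\|^2=\|\fl{Q}_u(\fl{I}-\Pi)\|^2+\|\fl{E}_u\Pi\|^2\le\frac{8\|\fl{E}\|^2}{m}+\|\fl{E}_u\Pi\|^2 .
\]
Each of the following holds with probability at least $1-1/\s{T}$.
\begin{itemize}
\item $\|\fl{E}\|^2=O(\sigma^2(\s{M}+s+L))$. Indeed, an $\s{M}\times s$ matrix of independent centered entries with variance proxy $\sigma^2$ has norm $O(\sigma(\sqrt{\s{M}}+\sqrt s+y))$ with probability at least $1-2e^{-y^2}$ \cite[Theorem 4.4.5]{vershynin}.
\item $\|\fl{E}_u\Pi\|^2\le4\s{C}\sigma^2L$ for all $u$. This is (F1) in each of $\s{C}$ directions, since $\Pi$ is independent of $\fl{E}_u$.
\item $\|\fl{Q}_u-\fl{Q}_v\|^2\ge\frac45\delta^2s$ for all $u,v$ in different clusters, by Lemma~\ref{lem:sep} and (F2).
\end{itemize}
The first two give $\|z_u-\fl{Q}_u\|^2=O(\sigma^2(\tau\s{C}+\s{C}L+s/m))$, which is at most $\delta^2s/100$ for large $c_1$. Thus $D_{uv}\le0.2\,\delta\sqrt s$ within clusters and $D_{uv}\ge0.6\,\delta\sqrt s$ across them. As in Lemma~\ref{lem:cluster}, line 3 then returns the clusters.
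\end{proof}

\end{document}
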